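\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}

\newcommand{\LimAvg}{\mathit{LimAvg}}
\newcommand{\Disc}{\mathit{Disc}_{\lambda}}
\newcommand{\serr}{s_{\mathsf{err}}}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\mypara}[1]{\smallskip\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Interface Simulation Distances under Composition:\\
A Short Proof and Two Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \v{C}ern\'y, Chmel\'ik, Henzinger and Radhakrishna on
interface simulation distances says that composing two interfaces with a third
cannot move them further apart. We give a short proof that plays the simulation
game on the unpruned product and needs no preliminary lemmas on compatibility.
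We assume that the error models never substitute to or from an action shared
with the third interface. Under this assumption we prove the theorem for the
limit-average objective. We prove it for the discounted objective provided that
failing to match a move has infinite cost, or that some optimal strategy never
fails to match. The original argument uses such conditions tacitly, and we show
by examples that the printed statement is false if either the assumption or the
proviso is dropped.
\end{abstract}

\section{Introduction}

A designer who replaces one component of a system would like to judge the
replacement without examining the whole system again. Interface
automata~\cite{AH01,AH05} support this kind of reasoning: if an interface $F'$
refines $F$, and $F$ can work together with $G$, then so can $F'$, and the
composition $F'\parallel G$ refines $F\parallel G$. \v{C}ern\'y, Chmel\'ik,
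Henzinger and Radhakrishna~\cite{CCHR12} made refinement quantitative. In their
simulation game, Player~2 may answer an action by a different one, at a price
set by an \emph{error model}. The value of the game is a distance $d(F,F')$, and
their main theorem~\cite[Theorem~8]{CCHR12} is the inequality
\[
  d(F\parallel G,\;F'\parallel G)\;\le\; d(F,F').
\]

The difficulty lies in \emph{pruning}. The composition $F'\parallel G$ is
obtained from the product of $F'$ and $G$ by deleting every state from which
outputs alone can lead to a communication error. An answer that Player~2 needs
might be deleted in this way. In~\cite{CCHR12} this is addressed by three
preliminary lemmas, one of which is obtained by adapting the boolean theory
of~\cite{AH05}. The proof then lifts a maximal alternating simulation to the
compositions, and defines a strategy in five cases.

We avoid this preparation by letting Player~2 play on the \emph{unpruned} product
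of $F'$ and $G$. There her strategy is defined in two cases, and a one-step check
shows that it never meets a communication error. But the outputs of this product
are moves of Player~1. If the strategy ever entered a state that pruning deletes,
Player~1 could walk from there to an error. So the strategy enters no such state,
and it is already a strategy for the pruned game. The compatibility of $F'$ with
$G$ is the special case of the initial state.

The theorem is false exactly as printed, and what we prove differs from it in two
respects. First, we require the error models to be \emph{local}: neither action
of a substitution may be shared with $G$. The restriction printed
in~\cite{CCHR12} is weaker, and it lets the two copies of $G$ drift apart. Second,
for the discounted objective we require that an unanswered move has infinite
cost, or that some optimal strategy answers every move. Otherwise pruning can
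turn a cheap failure in the far future into an expensive one now. The argument
of~\cite{CCHR12} relies on both points. Its Lemma~5 undoes substitutions as if
they did not affect $G$, and its main proof takes for granted that the optimal
strategy never fails to answer. Section~\ref{sec:cases} gives counterexamples
showing that neither correction can be omitted.

\mypara{Related work.}
Alternating simulation is due to~\cite{AHKV98}, and simulation distances for
closed systems to~\cite{CHR12}. The closest work is~\cite{CCHR12}. It has an
extended journal version~\cite{CCHR14}; our numbering and our corrections refer
to the conference text only. From~\cite{CCHR12} we keep the plan of following a
given strategy in one component while copying moves in the other, and the
observation that this only inserts zeros into the sequence of weights. What
changes is the treatment of pruning.

The view of compatibility as a game goes back to de Alfaro and
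Henzinger~\cite{AH01}. The boolean composition theorem is stated
in~\cite{AH05}, and L\"uttgen and Vogler~\cite{LV13} derive it from their theory
of modal interface automata. Leaving error states in place instead of pruning
them is an idea studied, in the boolean setting, by Bujtor and
Vogler~\cite{BV12}. Letting an automaton idle on foreign actions is a standard
device for synchronous products. Composition theorems for distances between modal
specifications appear in~\cite{FKLT14}. Our proof uses none of these results. Its
only outside ingredient is the classical existence of optimal strategies in
finite graph games~\cite{EM79,ZP96}.

\section{Interface Simulation Distances}

We recall the definitions of~\cite{CCHR12} in a form suited to the proof.

\subsection{Broadcast Interface Automata}

A \emph{broadcast interface automaton} (BIA) $X$ has finitely many states, one of
them initial, disjoint finite sets $I_X$ of inputs and $O_X$ of outputs, and
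transitions labelled by actions in $A_X=I_X\cup O_X$. It is \emph{input
deterministic}: a state has at most one transition for each input. A \emph{step}
$x\step{a}x'$ of $X$ is either a transition or an \emph{idle} step, in which
$a\notin A_X$ and $x'=x$.

\mypara{Composition.}
BIAs $X$ and $G$ are \emph{composable} if $I_X\cap I_G=O_X\cap O_G=\emptyset$.
Their \emph{product} $X\otimes G$ runs on pairs of states, starting from the pair
of initial states. Its inputs are $(I_X\setminus A_G)\cup(I_G\setminus A_X)$ and
its outputs are $O_X\cup O_G$. For $a\in A_X\cup A_G$, it has a transition
$(x,g)\step{a}(x',g')$ exactly when $x\step{a}x'$ and $g\step{a}g'$ are steps.

A pair $(x,g)$ is an \emph{error state} if one of $x,g$ has an output transition
on an action for which the other has no step. A pair is \emph{compatible} if no
path of output transitions, not even the empty one, leads from it to an error
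state. We write $X\sim G$ if the initial pair is compatible. In that case the
\emph{composition} $X\parallel G$ is the restriction of $X\otimes G$ to its
compatible states. Every output transition leaving a compatible state ends in a
compatible state, and so belongs to $X\parallel G$.

\subsection{Quantitative Simulation Games}

Fix an input and an output \emph{error model}, $M_I$ and $M_O$. Each is a map $M$
from pairs of actions to $\mathbb{N}\cup\{\bot\}$ with $M(a,a)=0$. The entry
$M(b,a)$ is the price of using a $b$-transition to answer $a$, and $\bot$ forbids
this. (In~\cite{CCHR12} error models also satisfy a triangle inequality. Our
proof does not need it, and our examples satisfy it.)

Let $I_X\subseteq I_Y$ and $O_Y\subseteq O_X$. The game $H(X,Y)$ is played in
rounds on pairs $(x,y)$ of states, starting from the initial pair. Player~1
\emph{challenges} with an input transition of $X$ or an output transition of $Y$,
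labelled $a$, say. Player~2 \emph{answers} with, respectively, an input
transition of $Y$ or an output transition of $X$. Its label $b$ must satisfy
$M(b,a)\ne\bot$, where $M$ is $M_I$ or $M_O$, respectively. Both transitions are
taken. The round has \emph{cost} $M(b,a)$, and its two moves have weights $0$ and
$2M(b,a)$.

If there is no challenge, all further weights are $0$. If a challenge has no
answer, the play moves to a sink $\serr$, whose loop has weight $W$. The move into
$\serr$ may be given any weight in $[0,2W]$. In~\cite{CCHR12}, $W$ is the largest
weight of the error model, which may be finite or infinite depending on whether
$\bot$ counts as a weight. To cover both readings we fix any $W\le\infty$ that is
at least every finite entry of $M_I$ and $M_O$, and use it in all games.

\mypara{Objectives and distances.}
A play with weights $w_1,w_2,\ldots$ is evaluated by one of
\[
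 \LimAvg=\liminf_{n\to\infty}\frac1n\sum_{i=1}^{n}w_i,
 \qquad
 \Disc=\sum_{i\ge1}\lambda^{i-1}w_i\quad(0<\lambda<1).
\]
Player~1 maximizes the chosen objective $f$ and Player~2 minimizes it. Such games
on finite graphs have a value, and Player~2 has an \emph{optimal} strategy, that
is, one under which no play exceeds the value~\cite{EM79,ZP96}. (For $W=\infty$,
the value is infinite wherever Player~1 can force $\serr$, and one applies this
fact to the rest of the game.) The \emph{distance} $d^f(X,Y)$ is the value of
$H(X,Y)$. A strategy of Player~2 is \emph{safe} if no play conforming to it
reaches $\serr$.

In~\cite{CCHR12} this distance is written $d^f(X\otimes M_O,Y\otimes M_I)$, and
substitutions are represented by relabelled copies of transitions, each at its
least price. Letting Player~2 name the original transition, as we do, gives the
same value.

\section{Composition}

Throughout this section, $F$, $F'$ and $G$ are BIAs satisfying two conditions.
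\begin{compactitem}
\item[(A)] $I_F\subseteq I_{F'}$ and $O_{F'}\subseteq O_F$, both $F$ and $F'$ are
composable with $G$, $F\sim G$, and $A_{F'}\cap A_G\subseteq A_F\cap A_G$.
\item[(L)] The error models are \emph{local}. That is, if $a\neq b$, and either
$a,b\in I_{F'}$ and $M_I(b,a)\ne\bot$, or $a,b\in O_F$ and $M_O(b,a)\ne\bot$,
then $a,b\notin A_G$.
\end{compactitem}
Condition (A) consists of the hypotheses on the automata
in~\cite[Theorem~8]{CCHR12} and those needed for its games and products to be
defined. Condition (L) replaces the restriction on error models made there.

We first consider the game $K=H(F\parallel G,\;F'\otimes G)$, in which the right
automaton is not pruned. Its alphabets satisfy the required inclusions by (A).

\begin{lemma}\label{lem:lift}
Assume {\rm(A)} and {\rm(L)}, and let $\pi$ be a safe strategy in $H(F,F')$. Then
Player~2 has a safe strategy $\pi'$ in $K$ such that
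\begin{compactenum}
\item under $\pi'$, the right automaton is never in an error state, and
\item for both objectives, every play conforming to $\pi'$ is worth at most as
much as some play conforming to $\pi$.
\end{compactenum}
\end{lemma}

\begin{proof}
Player~2 maintains a \emph{shadow} play of $H(F,F')$ that conforms to $\pi$. The
invariant is that $K$ is at $((p,g),(r,g))$, for some $g$, when the shadow is at
$(p,r)$. Being a state of $F\parallel G$, the pair $(p,g)$ is not an error state
and retains all its output transitions. The label $a$ of a challenge in $K$ falls
under one of two cases.

\begin{itemize}
\item \textbf{Actions of the component: $a\in(I_F\setminus A_G)\cup O_{F'}$.}
The challenge consists of a challenge at $(p,r)$ and a step $g\step{a}g'$. Play
the former in the shadow, and let $b$ label the answer of $\pi$. By (L), either
$b=a$ or $a,b\notin A_G$, so $g\step{b}g'$ is a step too. Player~2 pairs it with
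the answer of $\pi$. This is an answer in $K$, of the same cost.

\item \textbf{Actions of $G$: $a\in(I_G\setminus A_F)\cup O_G$.}
Whenever $g$ has a transition $g\step{a}g'$ with such a label, there are unique
steps $p\step{a}p'$ and $r\step{a}r'$. Indeed, if $a\notin A_F$, then
$a\notin A_{F'}$ by (A), and both steps are idle. Otherwise $a\in O_G\cap I_F$.
Then $p\step{a}p'$ exists because $(p,g)$ is not an error state, and by (L) the
answer of $\pi$ to this challenge has the form $r\step{a}r'$. Both are unique by
input determinism.

So the challenge in $K$ is one of $(p,g)\step{a}(p',g')$ and
$(r,g)\step{a}(r',g')$, and Player~2 answers with the other, at cost $0$. The
shadow stays put if the steps are idle, and otherwise plays the round of cost $0$
just described.
\end{itemize}
Every challenge is answered and the invariant is kept, so this defines a safe
strategy $\pi'$.

\emph{Claim 1.} If $g$ has an output $a$, we have just seen that $r$ has an
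$a$-step. If $r$ has an output $a\in A_G$, then by (L) $\pi$ answers it with the
output $a$ at $p$, so $g$ has an $a$-step because $(p,g)$ is not an error state.
Hence $(r,g)$ is not an error state.

\emph{Claim 2.} The weights of the play in $K$ are those of its shadow, with zeros
inserted. The $k$-th weight of the shadow thus moves to a position $n_k\ge k$.
Weights are nonnegative, so the discounted sum does not grow. Also, the average
of the first $n_k$ weights in $K$ is at most the average of the first $k$ weights
of the shadow, so the lower limit of the averages does not grow. If the shadow
stays finite, the play in $K$ has limit average $0$, and we compare it with any
continuation of the shadow that conforms to $\pi$.
\end{proof}

Pruning now takes care of itself, since Player~1 controls the outputs of the
right automaton. In the following statement, if $F'\parallel G$ does not exist,
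the left side is read as the worth of the play that stays in $\serr$.

\begin{theorem}\label{thm:main}
Assume {\rm(A)} and {\rm(L)}. If Player~2 has a safe strategy in $H(F,F')$, then
$F'\sim G$. Moreover,
\[
  d^f(F\parallel G,\;F'\parallel G)\;\le\;d^f(F,F')
\]
holds for $f=\LimAvg$. It holds for $f=\Disc$ if $W=\infty$, or if some optimal
strategy of Player~2 in $H(F,F')$ is safe.
\end{theorem}

\begin{proof}
Let $\pi$ be safe, and take $\pi'$ from Lemma~\ref{lem:lift}. Suppose that under
$\pi'$ the right automaton $F'\otimes G$ can reach a state that is not
compatible. Some path of outputs leads from that state to an error state.
Player~1 can play its transitions one after another, because $\pi'$ answers each
of them and the answers move only the left automaton. This contradicts Claim~1 of
the lemma. So only compatible states occur. Therefore $F'\sim G$, and $\pi'$ is a
strategy in $H(F\parallel G,F'\parallel G)$ with the same plays as in $K$.

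If some optimal $\pi$ is safe, the inequality now follows from Claim~2.
Otherwise an optimal strategy admits a play that reaches $\serr$. For $W=\infty$
this makes the right side infinite. For $f=\LimAvg$ it makes the right side at
least $W$, and no play of any of our games has a larger limit average, because
the two moves of a round weigh at most $2W$ together.
\end{proof}

\section{Case Studies}\label{sec:cases}

We examine what goes wrong without the two corrections. For $a\ne b$, the
restriction printed in~\cite[Section~3.2]{CCHR12} asks only that
\begin{equation}\label{eq:printed}
 M_O(b,a)\ne\bot\ \Rightarrow\ a\in O_{F\parallel G}\setminus O_G,
 \qquad
 M_I(b,a)\ne\bot\ \Rightarrow\ a\in I_{F'\parallel G}\setminus I_G .
\end{equation}
All examples below satisfy (A), \eqref{eq:printed} and $F'\sim G$, so each refutes
the printed theorem. In each of them the error models have a single finite entry
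off the diagonal, equal to $1$; hence $W\ge1$. The initial states are $p$, $r$
and $g$. We mark inputs by $?$ and outputs by $!$.

\subsection{Substituting a Shared Action}

Let $F$ and $F'$ have outputs $a,b$ and no inputs, and let $M_O(b,a)=1$. Choose
$c\in\{a,b\}$, and let $G$ have input $c$ and outputs $x,y$. The transitions are
\[
 F:\ p\step{b!}p_1,\qquad
 F':\ r\step{a!}r_1,\qquad
 G:\ g\step{x!}g,\quad g\step{c?}g_1,\quad g_1\step{y!}g_1 .
\]
The game $H(F,F')$ has a single round, of cost $1$. So $d^{\LimAvg}(F,F')=0$ and
$d^{\Disc}(F,F')=2\lambda$. Between the compositions, Player~1 plays $a$, and
Player~2 must answer $b$ at the same cost. Exactly one copy of $G$ has now moved
to $g_1$. Player~1 plays the loop available in the right copy, which has no
answer, and the play reaches $\serr$. Both distances therefore increase strictly,
for finite and for infinite $W$. As $c$ was arbitrary, sharing either action of an
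output substitution can break the theorem.

For an input substitution, \eqref{eq:printed} keeps $a$ out of $A_G$, but not $b$.
Let $F$ and $F'$ have inputs $a,b$, no outputs, and the single transitions
$p\step{a?}p_1$ and $r\step{b?}r_1$. Let $M_I(b,a)=1$, and let $G$ have one state,
the single output $b$, and no inputs or transitions. Then $d^{\LimAvg}(F,F')=0$.
But $F'\parallel G$ has no transitions and cannot answer $a$, so the
limit-average distance between the compositions is $W$.

\subsection{Discounting a Late Failure}

Let $W$ be finite. Let $F$ and $F'$ have inputs $a,b$ and outputs $x,y$, let
$M_I(b,a)=1$, and take the transitions
\[
 F:\ p\step{a?}p_0\step{x!}p_0,\qquad
 F':\ r\step{b?}t,\quad
 r\step{a?}r_0\step{x!}r_1\step{x!}\cdots\step{x!}r_n\step{y!}r_n .
\]
Let $G$ have one state, the single input $y$, and no outputs or transitions. Here
(L) holds as well.

In $H(F,F')$ the first challenge is $a$. If Player~2 answers with $a$, the play
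reaches $\serr$, but its first $2n+3$ weights are $0$. Hence
\[
 d^{\Disc}(F,F')\le \frac{2W\lambda^{2n+3}}{1-\lambda}.
\]
In $F'\otimes G$ the pair $(r_n,g)$ is an error state, so every $(r_i,g)$ is
pruned. Nothing is pruned from $F\otimes G$. Between the compositions Player~2
must therefore answer $a$ with $b$, after which there is no challenge. So
$d^{\Disc}(F\parallel G,F'\parallel G)=2\lambda$, which exceeds the bound above
for large $n$. Player~2 does have a safe strategy in $H(F,F')$, namely answering
with $b$, but for such $n$ it is not optimal.

\section{Conclusion}

\mypara{Summary.}
For local error models, a safe strategy lifts to the unpruned product at no extra
cost. The lifted strategy avoids error states, and therefore avoids everything
that pruning removes. This proves the composition theorem of~\cite{CCHR12} for
such models under the limit-average objective, and under the discounted objective
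when failure has infinite cost or some optimal strategy is safe. Without these
conditions the theorem can fail.

\mypara{Future work.}
The pruning argument relies only on Player~1 being able to follow every path that
witnesses incompatibility. It would be interesting to carry it over to interfaces
with internal actions, or with time.

\end{document}
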